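\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\supp}{supp}

\title{An inverse problem for arbitrary integer filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The collapsing sum is a $2\times2$ image filter. Dillon determined when a partial matrix can be completed to a preimage of a given matrix under this filter, when the completion is unique, and how many completions there are. We study these three questions for every filter with integer coefficients. Over abelian groups, Dillon's theorem extends to products of two binomials in different directions, and to no other filter with two-dimensional support. For images with any fixed number of gray levels greater than two, we determine the complexity of all three questions for every filter. The answer depends only on the cyclotomic factors of the filter. For example, completion is decidable in polynomial time for every iterate of the collapsing sum, but is NP-complete for the $2\times3$ rectangular scan.
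\end{abstract}

\section{Introduction}

Blurring and edge detection are carried out by filters, which replace each entry of a matrix by a fixed linear combination of the entries near it. One of the simplest is the \textit{collapsing sum} $\sigma$, which adds up each $2\times 2$ block. Its iterates are, up to scaling, the discrete Gaussian filters \cite{blur}. Dillon \cite{dillon} solved the problem of recovering a matrix from its collapsing sum and some of its entries. This paper treats the same problem for all integer filters.

Write $T^w=x^{w_1}y^{w_2}$ for $w\in\Z^2$. A \textit{filter} is a nonzero Laurent polynomial $f=\sum_w f_wT^w$ with integer coefficients. We regard an $m\times n$ matrix over an abelian group $G$ as a function $X$ on $\Omega=[m]\times[n]$ and set
\[
(fX)(z)=\sum_w f_wX(z+w)\qquad\text{for } z\in\Omega_f=\{z: z+\supp f\subseteq\Omega\}.
\]
The set $\Omega_f$ is again a rectangle, and $(fg)X=f(gX)$. In this notation $\sigma=(x+1)(y+1)$, and the \textit{balanced collapsing sum} of \cite{dillon} is $(x-1)(y-1)$.

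The closest work in discrete tomography concerns the $p\times q$ \textit{rectangular scan} \cite{nivat}, which is the filter $(1+\dots+x^{p-1})(1+\dots+y^{q-1})$. For fixed $p$ and $q$, Frosini and Nivat \cite{FN} reconstruct a binary matrix from its scan in polynomial time, with no entries prescribed. Hardness is known for other kinds of data. Reconstruction from line sums in three or more directions is NP-complete \cite{GGP}, and maximum-likelihood recovery from the noisy output of a particular filter is NP-hard \cite{OR}. Our data are exact.

A \textit{partial matrix} $A$ has some entries specified and the others left blank. A \textit{solution} of the pair $(A,B)$ is a matrix $X$ that agrees with the specified entries of $A$ and satisfies $fX=B$.

\begin{question}\label{q}
For a given filter $f$, when does $(A,B)$ have a solution? When is the solution unique, and how many solutions are there?
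\end{question}

For $f=(x-1)(y-1)$, Dillon \cite[Theorem 1.3]{dillon} answers Question~\ref{q} in terms of the cycles and components of a bipartite graph on the rows and columns. We first find how far an answer of this form extends.

Let $u,v\in\Z^2$ be linearly independent and let $\varepsilon,\eta\in\{\pm1\}$. Fix $\chi\colon\Z^2\to\{\pm1\}$ with $\chi(z+u)=\varepsilon\chi(z)$ and $\chi(z+v)=\eta\chi(z)$. Let $H$ be the bipartite graph whose vertices are the cosets of $\Z u$ and of $\Z v$ that meet $\Omega$, and in which each $z\in\Omega$ is an edge joining $z+\Z u$ to $z+\Z v$. The specified positions of $A$ form a spanning subgraph $H_A$. Following \cite{dillon}, we call $A$ \textit{cycle-balanced} if $\sum_i(-1)^i\chi(z_i)A(z_i)=0$ whenever $z_1,\dots,z_{2k}$ are the consecutive edges of a cycle in $H_A$. We write $c(\cdot)$ for the number of components of a graph. Finally, a set $P\subseteq\Omega$ is \textit{determining over $G$} if no nonzero $D\in G^\Omega$ with $fD=0$ vanishes on $P$. This means that specifying the entries in $P$ always leaves at most one solution.

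\begin{theorem}\label{thm:groups}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $f=(T^u-\varepsilon)(T^v-\eta)$ as above, and let $G$ be a nontrivial abelian group. Every $B$ has a preimage $\widetilde B$ under $f$, and $(A,B)$ has a solution if and only if $A-\widetilde B$ is cycle-balanced. In that case the solutions are in bijection with $G^{c(H_A)-c(H)}$. In particular, the solution is unique if and only if $c(H_A)=c(H)$.
\item Suppose that $\supp f$ is not contained in a line and that $f$ is not $\pm T^w$ times a filter as in \textup{(a)}. Then some subset of some rectangle is determining over $\Z$ and over $\Z/p$ for all large primes $p$, but fails to be determining over $\Z/p$ for some prime $p$.
\end{enumerate}
\end{theorem}

Dillon's theorem is the case $u=(1,0)$, $v=(0,1)$, $\varepsilon=\eta=1$ of (a), and the proof of (a) follows his. The substance is in (b). For the filters there, no uniqueness criterion is independent of $G$, and no count of the form $|G|^c$ with $c$ independent of $G$ is possible.

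A digital image, however, has only finitely many gray levels, and this changes the problem considerably. Take $G=\Z$, fix $K\ge1$, and call a solution a \textit{$K$-solution} if its entries lie in $\{0,1,\dots,K\}$. We assume that the specified entries of $A$ lie in this set. For fixed $f$ and $K$, Question~\ref{q} becomes three computational problems with input $(A,B)$. \textit{Consistency} asks whether there is a $K$-solution, \textit{uniqueness} asks whether a given $K$-solution is the only one, and \textit{counting} asks for the number of $K$-solutions.

\begin{definition}
Let $\Phi_h$ be the $h$th cyclotomic polynomial. Choose one vector from each pair $\pm v$ of primitive vectors of $\Z^2$. The polynomials $\Phi_h(T^v)$ are then irreducible and pairwise nonassociate. The \textit{core} of $f$ is the product of those that divide $f$, each taken once. Grouping the factors by direction, we write the core as
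\[
r=\varphi_1(T^{v_1})\cdots\varphi_d(T^{v_d}),
\]
where the $v_k$ are pairwise nonparallel and each $\varphi_k(\tau)$ is a nonempty product of distinct cyclotomic polynomials. The filter is \textit{tame} if $d\le1$, or if $d=2$ and both $\varphi_1$ and $\varphi_2$ are binomials $\tau^j\pm1$. Otherwise it is \textit{wild}.
\end{definition}

Our main theorem classifies all three problems for all filters.

\begin{theorem}\label{thm:main}
For every filter $f$ and every $K\ge2$, the complexity of the three problems is as follows.
\begin{center}\upshape
\begin{tabular}{l|ccc}
 & consistency & uniqueness & counting\\ \hline
$d\le 1$ & polynomial & polynomial & polynomial\\
tame, $d=2$ & polynomial & polynomial & \#P-complete\\
wild & NP-complete & coNP-complete & \#P-complete
\end{tabular}
\end{center}
The polynomial entries also hold for $K=1$.
\end{theorem}

Completeness for \#P is under Turing reductions. The algorithms in the second row rest on a cycle criterion and a connectivity criterion (Proposition~\ref{prop:cycles}). They apply to every Gaussian filter $\sigma^j$, since its core is $\sigma$. On the other hand, every $p\times q$ rectangular scan with $p,q\ge2$ is wild, except for the collapsing sum itself.

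The hypothesis $K\ge2$ cannot be dropped. Our last theorem extends the result of Frosini and Nivat to prescribed entries, to counting, and to all filters of the form $f_1(x)f_2(y)$.

\begin{theorem}\label{thm:binary}
If the core of $f$ has the form $\varphi(x)\psi(y)$, then the binary solutions of $(A,B)$ can be counted in polynomial time.
\end{theorem}

Section~\ref{sec:kernel} studies bounded matrices in the kernel of a filter. Its starting point is the work of Kari and Szabados \cite{KS}, who showed that cyclotomic factors govern the bounded integer arrays on $\Z^2$ that a polynomial annihilates. Section~\ref{sec:tame} contains the criteria and algorithms. Section~\ref{sec:wild} contains the hardness proofs and the proof of Theorem~\ref{thm:groups}(b).

\section{Kernel of a filter}\label{sec:kernel}

Throughout, $r$ is the core of $f$ and $q=f/r$. Constants may depend on $f$ and $K$, but not on $m$ or $n$. The first lemma is a local and uniform version of results in \cite[Sections 3 and 4]{KS}. The dilation argument in its proof is taken from there.

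\begin{lemma}\label{lem:local}
There are polynomials $a\in\Z[x]$ and $b\in\Z[y]$ with nonzero constant terms such that the following holds for all large $L$. If $D$ is an integer matrix on $[-L,L]^2$ with $|D|\le K$ and $fD=0$, then $(arD)(0)=(brD)(0)=0$.
\end{lemma}

\begin{proof}
First let $D$ be defined on all of $\Z^2$. Put $f^{[k]}=\sum_w f_wT^{kw}$ and $K_0=K\sum_w|f_w|$. Suppose that $f^{[k]}D=0$ and that $p>K_0$ is prime. Since $f^{[kp]}\equiv(f^{[k]})^p \pmod p$, the entries of $f^{[kp]}D$ are divisible by $p$. They have absolute value at most $K_0$, so they vanish. With $M=K_0!$, it follows that $f^{[1+jM]}D=0$ for all $j\ge0$.

Fix $w_0\in\supp f$ and expand $\prod_{w\ne w_0}(s-T^{Mw})=\sum_jc_js^j$, where $w$ runs over $\supp f$. Then $D$ is annihilated by
\[
\sum_j c_jf^{[1+jM]}=f_{w_0}T^{w_0}\prod_{w\ne w_0}(T^{Mw_0}-T^{Mw}).
\]
For a suitable $M'$, each factor of the last product divides $T^{M'v}-1$ for some primitive $v$. A bounded arithmetic progression is constant, so a bounded array annihilated by $(T^{M'v}-1)^2$ is annihilated by $T^{M'v}-1$. Removing repeated factors one at a time, we get $FD=0$, where $F=\prod_v(T^{M'v}-1)$ is a product over pairwise nonparallel primitive vectors.

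Since $F$ is a product of distinct polynomials $\Phi_h(T^v)$, the polynomial $g=\gcd(f,F)$ divides $r$. The quotients $f/g$ and $F/g$ are coprime. Clearing denominators in a B\'ezout identity over $\Q(x)$ shows that the ideal they generate contains a nonzero $a\in\Z[x]$, and we may take $a(0)\ne0$. In the same way it contains a suitable $b\in\Z[y]$. Hence $arD=brD=0$, and $a$ and $b$ do not depend on $D$.

If the lemma failed for arbitrarily large $L$, a subsequence of the counterexamples would converge pointwise to an array on $\Z^2$ contradicting this conclusion.
\end{proof}

We use this to replace a filter by its core.

\begin{proposition}\label{prop:core}
There is a constant $C$ with the following property. Given $m,n\ge C$ and $B$, one can compute in polynomial time a list of at most $C$ distinct integer matrices such that a matrix $X\in\{0,\dots,K\}^\Omega$ satisfies $fX=B$ if and only if $rX$ is in the list.
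\end{proposition}

\begin{proof}
Take $a$, $b$ and $L$ from Lemma~\ref{lem:local}, with $L$ so large that $[-L,L]^2$ contains the supports of $r$, $ar$ and $br$. Let $R_0$ be the rectangle of those $z$ with $z+[-L,L]^2\subseteq\Omega$. For each $z\in R_0$, search the boundedly many matrices on $z+[-L,L]^2$ with entries in $\{0,\dots,K\}$ for one whose image under $f$ agrees with $B$. If there is none, return the empty list. Otherwise, by Lemma~\ref{lem:local}, all such matrices give the same values $B'(z)$ and $B''(z)$ at $z$ under $ar$ and $br$. So whenever $X\in\{0,\dots,K\}^\Omega$ and $fX=B$, the matrix $E=rX$ satisfies the linear system
\begin{equation}\label{eq:system}
qE=B,\qquad aE=B'\text{ on }R_0,\qquad bE=B''\text{ on }R_0.
\end{equation}

We claim that the space $W$ of rational solutions of the corresponding homogeneous system has bounded dimension. Choose rectangles $R_0\subset R_1\subset\dots\subset R_s=\Omega_r$, each obtained from the previous one by adding a row or a column. The number $s$ is bounded. Let $W_i$ consist of the members of $W$ that vanish on $R_i$. The recurrences $aE=bE=0$ determine $E$ on $R_0$ from a $\deg a\times\deg b$ corner block, so $W_0$ has bounded codimension in $W$.

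Now let $E\in W_i$, and say that $R_{i+1}$ has one more row than $R_i$. Slide $\supp q$ inside $R_{i+1}$, keeping its outermost row on the new row. There is room for this if $C$ is large. The resulting equations of $qE=0$ are the shifts of a single nontrivial linear recurrence along the new row. They are independent, and their number falls short of the length of the row by a constant. Thus $W_{i+1}$ has bounded codimension in $W_i$. Since $W_s=0$, the claim follows.

Gaussian elimination now finds a bounded set of positions whose values determine a solution of \eqref{eq:system}. The entries of $rX$ are bounded integers, so we can try all possible values in these positions and list the integer solutions of \eqref{eq:system} that result. If $fX=B$, then $rX$ is in this list. Conversely, if $rX$ is in the list, then $fX=q(rX)=B$.
\end{proof}

For the hardness proofs we need the kernel elements that are supported on a union of lines. Let $\tau$ act on sequences by $(\tau s)(t)=s(t+1)$, and put
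\[
\Lambda_k=\{s\colon\Z\to\Z \;:\; \varphi_k(\tau)s=0\}.
\]
Fix $N$ so that every $\varphi_k$ divides $\tau^N-1$. All these sequences then have period $N$.

\begin{definition}
A \textit{track} is a set $\ell=\{z_\ell+tv_k:t\in\Z\}$ with a chosen base point $z_\ell\in\Z^2$. The \textit{phase} of $z_\ell+tv_k$ on $\ell$ is $t\bmod N$. For a sequence $s$, the array $[s]_\ell$ equals $s(t)$ at $z_\ell+tv_k$ and vanishes off $\ell$. A family of tracks is \textit{separated} if any two parallel tracks in it are at distance greater than the diameter $\delta$ of $\supp f$. Distances are in the maximum norm.
\end{definition}

If $\ell$ has direction $v_k$ and $s\in\Lambda_k$, then $f[s]_\ell=0$. The next lemma is a converse. Fix an integer $\kappa\ge1$ such that $|j/i|\le\kappa-1$ for each $v_k=(i,j)$ with $i\ne0$.

\begin{lemma}\label{lem:tracks}
For each $K'$ there is a constant $C'$ with the following property. Take a separated family of tracks with base points in $[-\rho,\rho]^2$, where $\rho\ge1$, and let $\Omega=[-M,M]\times[-\kappa M,\kappa M]$ with $M\ge C'\rho$. Let $D$ be an integer matrix on $\Omega$ that vanishes off the tracks and satisfies $|D|\le K'$ and $fD=0$. Then $D=\sum_\ell[s_\ell]_\ell$ on $\Omega$ for unique sequences $s_\ell$, where $s_\ell\in\Lambda_k$ if $\ell$ has direction $v_k$.
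\end{lemma}

\begin{proof}
The form $\lambda(i,j)=i+\sqrt2\,j$ is injective on $\Z^2$. Each $\Lambda_k$ is closed under reversal of sequences, so we may assume $\lambda(v_k)>0$. There is $t_0=O(\rho)$ such that the points $z_\ell+tv_k$ with $|t|\ge t_0$ are at distance greater than $\delta$ from every other track. If $C'$ is large, the choice of $\kappa$ ensures that each track crosses the boundary of $\Omega$ far from the corners. The points of $\ell\cap\Omega$ within distance $\delta$ of the complement of $\Omega$ form the two \textit{tips} of $\ell$. The remaining points of $\ell\cap\Omega$ with $t\ge t_0$ form its \textit{upper arm}, and those with $t\le-t_0$ its \textit{lower arm}. The arms have length at least a constant multiple of $M$.

\smallskip
\textit{Step 1: on each arm, $D$ agrees with a unique member of $\Lambda_k$.} Extend $v_k$ to a basis $v_k,v'$ of $\Z^2$ and write $f=\sum_jT^{jv'}f_j(T^{v_k})$. A translate of $\supp f$ that meets the arm lies in $\Omega$ and meets no other track. Hence $s(t)=D(z_\ell+tv_k)$ satisfies each recurrence $f_j(\tau)s=0$ along the arm. One of these recurrences is nontrivial, and it determines $s$ in both directions from a block of bounded length. Since $|s|\le K'$, some block repeats within a bounded distance. So $s$ has a bounded period $h$ along the whole arm. As the arm is long, the periodic extension of $s$ to $\Z$ is annihilated by all the $f_j$ and by $\tau^h-1$, and hence by their greatest common divisor. This divisor is a product of distinct cyclotomic polynomials $\Phi$ with $\Phi(T^{v_k})\mid f$, so it divides $\varphi_k$. Uniqueness holds because the arm has at least $N$ points.

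\smallskip
\textit{Step 2: if $fD'=0$ and $D'$ vanishes off the tracks and on an arm, then $D'$ vanishes on the adjoining tip.} Otherwise, among the points of the tip where $D'\ne0$, let $z$ be farthest from the side of $\Omega$ that the track crosses there. Translate $\supp f$ so that one of its points nearest to that side lands on $z$. This translate lies in $\Omega$ and meets the support of $D'$ only in $z$, which contradicts $fD'=0$.

\smallskip
\textit{Step 3.} Let $s_\ell$ agree with $D$ on the upper arm of $\ell$, and put $D'=D-\sum_\ell[s_\ell]_\ell$. Then $fD'=0$, and $D'$ vanishes on all upper arms and their tips. Suppose that $D'\ne0$, and let $z$ maximize $\lambda$ on its support. If $z$ were not in a tip, the translate of $\supp f$ whose $\lambda$-least point is $z$ would lie in $\Omega$ and meet the support of $D'$ only in $z$. So $z$ is in a lower tip, and $\lambda(z)\le-cM$ for a constant $c>0$.

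On the $N$ points of a lower arm nearest the base point we have $|\lambda|=O(\rho)$, so $D'$ vanishes there if $C'$ is large. By Step 1, $D'$ has period $N$ on each lower arm, so it vanishes on all lower arms. By Step 2 it vanishes on all lower tips, a contradiction.
\end{proof}

\section{Completion of partial matrices}\label{sec:tame}

Suppose that the lexicographically largest term $f_wT^w$ of a filter has coefficient $\pm1$. Then every $B$ has a preimage: start from the zero matrix and, for $z\in\Omega_f$ in increasing order, choose the entry at $z+w$ to satisfy the equation at $z$. This applies to every core and to the filters of Theorem~\ref{thm:groups}(a). Over $\Z$ it takes polynomial time.

\begin{lemma}\label{lem:potential}
Let $f=(T^u-\varepsilon)(T^v-\eta)$. A matrix $D\in G^\Omega$ satisfies $fD=0$ if and only if
\begin{equation}\label{eq:potential}
D(z)=\chi(z)\bigl(\pi(z+\Z u)-\pi(z+\Z v)\bigr)
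\end{equation}
for some $\pi\colon V(H)\to G$. Two functions $\pi$ give the same $D$ if and only if their difference is constant on each component of $H$.
\end{lemma}

\begin{proof}
Since $f(\chi D)=\varepsilon\eta\chi\cdot(T^u-1)(T^v-1)D$, we may assume $\varepsilon=\eta=1$ and $\chi=1$. The only assertion that is not immediate is the existence of $\pi$ when $fD=0$.

Work in one coset of $\Z u+\Z v$ and write $D_{i,j}=D(z_0+iu+jv)$. By convexity, each set $I_j=\{i:z_0+iu+jv\in\Omega\}$ is an interval, and an element of $I_j$ that lies in an earlier interval lies in $I_{j-1}$. We construct elements with $D_{i,j}=\pi_j-\pi'_i$ in increasing order of $j$. Since $fD=0$, the difference $D_{i,j}-D_{i,j-1}$ is constant on the interval $I_{j-1}\cap I_j$. Let $\pi_j$ be $\pi_{j-1}$ plus this constant, or $0$ if the intersection is empty. For $i\in I_j\setminus I_{j-1}$, put $\pi'_i=\pi_j-D_{i,j}$.
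\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}\textup{(a)}]
By Lemma~\ref{lem:potential}, the solutions are the matrices $\widetilde B+D$ with $D$ as in \eqref{eq:potential}, where $\pi(z+\Z u)-\pi(z+\Z v)=\chi(z)(A-\widetilde B)(z)$ for every edge $z$ of $H_A$. If such a $\pi$ exists, the alternating sum around each cycle telescopes to zero. Conversely, if these sums vanish, a function $\pi$ that has the required differences on a spanning forest of $H_A$ has them on all edges. The admissible $\pi$ then form a coset of the group of functions constant on the components of $H_A$. Factoring out the functions constant on the components of $H$ leaves $G^{c(H_A)-c(H)}$.
\end{proof}

For gray levels, the cycle equations become inequalities and connectivity becomes strong connectivity. Call a value \textit{permitted} at $z$ if it equals $A(z)$, or if $A(z)$ is blank and the value lies in $\{0,\dots,K\}$. As $g$ runs over the permitted values, $\chi(z)(g-\widetilde B(z))$ runs over an interval of integers $[l_z^-,l_z^+]$.

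\begin{proposition}\label{prop:cycles}
Let $f=(T^u-\varepsilon)(T^v-\eta)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The pair $(A,B)$ has a $K$-solution if and only if $\sum_i l^-_{z_{2i-1}}\le\sum_i l^+_{z_{2i}}$ whenever $z_1,\dots,z_{2k}$ are the consecutive edges of a cycle in $H$.
\item Given a $K$-solution $X$, draw an arc from $z+\Z u$ to $z+\Z v$ if $X(z)+\chi(z)$ is not permitted at $z$, and the reverse arc if $X(z)-\chi(z)$ is not permitted. Then $X$ is the only $K$-solution if and only if every component of $H$ is strongly connected by these arcs.
\end{enumerate}
In polynomial time one can find a $K$-solution if there is one, and decide whether it is unique.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:potential}, we seek an integer function $\pi$ with $l_z^-\le\pi(z+\Z u)-\pi(z+\Z v)\le l_z^+$ for all $z$. A system of difference constraints with integer bounds has an integer solution exactly when its weighted digraph has no negative cycle, and shortest paths then give a solution \cite[Chapter 8]{schrijver}. This proves (a).

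Any other $K$-solution is $X+D$ with $D$ as in \eqref{eq:potential}, and then $\pi$ is nondecreasing along each arc. If the components of $H$ are strongly connected, this forces $D=0$. If not, some component has a nonempty proper subset with no outgoing arc. Taking $\pi$ to be its indicator function gives a second $K$-solution.
\end{proof}

\begin{proof}[Proof of the polynomial entries of Theorem~\ref{thm:main}]
If $m$ or $n$ is less than the constant $C$ of Proposition~\ref{prop:core}, we count $K$-solutions by dynamic programming along the other side, remembering a bounded number of entries at each step. Otherwise, the set of $K$-solutions is the disjoint union of the sets of $K$-solutions of at most $C$ pairs $(A,E)$ for the filter $r$. It suffices to treat each such pair.

If $d=0$, then $X=E$. If $d=1$, the equations split over the lattice lines in direction $v_1$. On each line the first $\deg\varphi_1$ entries determine the others, so we count by enumeration and multiply. If $d=2$ and $f$ is tame, Proposition~\ref{prop:cycles} applies to $r$ and tells us whether each pair has no $K$-solution, one, or more.
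\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
As in the previous proof, it suffices to count binary solutions of $(A,E)$ for the filter $r=\varphi(x)\psi(y)$, with $m$ and $n$ large. The construction at the start of this section gives an integer matrix $Y$ with $rY=E$ that vanishes on the first $\deg\varphi$ rows and the first $\deg\psi$ columns.

Given a binary solution $X$, let $U$ be the matrix with $\varphi(x)U=0$ that agrees with $X$ on the first $\deg\varphi$ rows, and put $V=X-Y-U$. The matrix $\psi(y)V$ vanishes on those rows and is annihilated by $\varphi(x)$, so it is zero. Each column $U_j$ of $U$ is determined by $\deg\varphi$ binary entries. Each row $V_i$ of $V$ is determined by its first $\deg\psi$ entries, which are entries of $X-U$. Hence the $U_j$ and $V_i$ lie in fixed finite sets of $N$-periodic integer sequences, annihilated by $\varphi$ and $\psi$ respectively. In particular, there is no binary solution unless the entries of $Y$ are bounded by a constant, which we now assume.

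Conversely, distinct choices of the $U_j$ and $V_i$ from these sets, with $V_i=0$ for $i\le\deg\varphi$, give distinct integer matrices $X=Y+U+V$ with $rX=E$. Such a matrix is a binary solution exactly when
\[
\Pi(X)=\sum_{A(z)\text{ blank}}X(z)\bigl(X(z)-1\bigr)+\sum_{A(z)\text{ specified}}\bigl(X(z)-A(z)\bigr)^2
\]
vanishes, since every term is nonnegative. Expanding gives
\[
\Pi(X)=\Pi(Y)+\sum_jF_j(U_j)+\sum_iF'_i(V_i)
+2\sum_{s,t\in\Z/N}\Bigl(\sum_{j\equiv t}U_j(s)\Bigr)\Bigl(\sum_{i\equiv s}V_i(t)\Bigr),
\]
where $F_j$ and $F_i'$ collect the terms involving only $U_j$ and only $V_i$. So $\Pi$ depends on $U$ only through $\sum_jF_j(U_j)$ and the $N^2$ sums $\sum_{j\equiv t}U_j(s)$, all of which are integers of size $O(mn)$. Dynamic programming over the columns counts the choices of $U$ with each value of this vector. We do the same for $V$, and add the products of the two counts over the pairs of vectors that give $\Pi=0$.
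\end{proof}

\section{Hardness of completion}\label{sec:wild}

In this section $K\ge2$. We prescribe zeros everywhere except on a family of tracks, and compute at the points where tracks cross. A \textit{unit box} is a set of real sequences of the form $\{s: s^-\le s\le s^+\}$, where $s^\pm\colon\Z/N\to\{-1,0,1\}$ and $0\le s^+-s^-\le1$.

\begin{lemma}\label{lem:encode}
Take a separated family of tracks with base points in $[-\rho,\rho]^2$, and a unit box for each track. Write $S=\sum_\ell[s_\ell]_\ell$. At some of the crossing points, including all that lie on three or more tracks, take one condition of the form $S(z)=c$ or $c\le S(z)\le c+K$, where $c$ is an integer and $|c|\le K$. Call a tuple of real sequences $(s_\ell)$ feasible if each $s_\ell$ lies in its box and is annihilated by the corresponding $\varphi_k$, and all the conditions hold.

In time polynomial in $\rho$ one can construct a pair $(A,B)$ and a matrix $Y$ such that $(s_\ell)\mapsto Y+S$ is a bijection from the feasible integer tuples to the $K$-solutions. This map sends every feasible real tuple to a real solution with entries in $[0,K]$.
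\end{lemma}

\begin{proof}
Take $\Omega$ as in Lemma~\ref{lem:tracks}, with $K'=2K+1$. For each track and each phase $t$, choose two points of phase $t$ on the upper arm. Impose $s^-(t)\le S(z)\le s^-(t)+K$ at one and $s^+(t)-K\le S(z)\le s^+(t)$ at the other. Together these conditions say that $s_\ell$ lies in its box. Every track point that still has no condition lies on at most two tracks. There we impose $c\le S(z)\le c+K$, where $c$ is the sum of the lower bounds of those tracks at $z$. Since $K\ge2$, this follows from the boxes.

Put $Y(z)=-c$ at each track point. Let $A(z)=0$ if the condition at $z$ is an equation, and leave $A(z)$ blank if it is an inequality. Off the tracks put $Y=A=0$. Let $B=fY$. If $X$ is a $K$-solution, then Lemma~\ref{lem:tracks} gives $X-Y=S$ for a unique integer tuple. For any tuple annihilated by the $\varphi_k$ we have $f(Y+S)=B$, and the conditions say exactly that $Y+S$ agrees with $A$ and has entries in $[0,K]$.
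\end{proof}

We next examine a single lattice $\Lambda=\Lambda_k$, with polynomial $\varphi=\varphi_k$. Call a sequence \textit{ternary} if its values lie in $\{-1,0,1\}$. For a set $I$ of primes dividing $h$, put
\[
g_{h,I}=\prod_{p\in I}(1-\tau^{h/p})\,\mathbf 1_{h\Z}.
\]
The subset sums of the numbers $h/p$ are distinct modulo $h$, as one sees by reducing modulo the largest power of each $p$ dividing $h$. So $g_{h,I}$ is ternary and nonzero. If $I$ contains every prime divisor of $h$, then $\tau^h-1$ divides $\Phi_h\prod_{p\in I}(1-\tau^{h/p})$, so $\Phi_h$ annihilates $g_{h,I}$. Thus $\Lambda$ contains a nonzero ternary sequence.

An \textit{atom} is a nonzero ternary $e\in\Lambda$ such that the unit box between $0$ and $e$ contains no other element of $\Lambda$. By induction on the support in one period, every ternary element of $\Lambda$ is a sum of atoms with disjoint supports. Shifts and negatives of atoms are atoms, so there are atoms with $e(0)=1$ and with $e(0)=-1$. A track with the box of an atom $e$ carries $\xi e$ for a Boolean variable $\xi$.

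Two ternary sequences $\alpha$ and $\beta$ are \textit{compatible} if $\alpha(t)\beta(t)\ge0$ for all $t$. Their \textit{common part} $\alpha\wedge\beta$ equals $\alpha$ where $\alpha=\beta$, and $0$ elsewhere. It is the coordinatewise median of $0$, $\alpha$ and $\beta$, and the next lemma is suggested by the role of the majority operation in Schaefer's dichotomy \cite{schaefer}.

\begin{lemma}\label{lem:median}
If $\varphi$ is not a binomial $\tau^j\pm1$, then there are compatible ternary $\alpha,\beta\in\Lambda$ with $\alpha\wedge\beta\notin\Lambda$.
\end{lemma}

\begin{proof}
Suppose that $\Lambda$ contains all such common parts. Let $\Phi_h\mid\varphi$, let $p$ be an odd prime dividing $h$, and let $g=g_{h,I}$, where $I$ is the set of the other prime divisors of $h$. If $p^i$ is the largest power of $p$ dividing $h$, then $g$, $\tau^{h/p}g$ and $\tau^{2h/p}g$ are supported in three different residue classes modulo $p^i$. The sequences $g-\tau^{h/p}g$ and $g-\tau^{2h/p}g$ are therefore ternary and compatible, with common part $g$. Both are annihilated by $\Phi_h$, so $g\in\Lambda$. This means that $\tau^h-1$ divides $\varphi\prod_{p'\in I}(1-\tau^{h/p'})$. A root of unity of order $h/p$ is not a root of any factor $1-\tau^{h/p'}$, so $\Phi_{h/p}\mid\varphi$.

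Repeating this, we find that $\varphi$ is divisible by the product of the $\Phi_j$ with $j\mid h$ and $h/j$ odd. That product is $\tau^h-1$ for odd $h$ and $\tau^{h/2}+1$ for even $h$. So every root of $\varphi$ is a root of a binomial dividing $\varphi$. Let $W$ be the space of complex sequences annihilated by $\varphi$. It has the basis $(\zeta^t)_{t\in\Z}$, where $\zeta$ runs over the set $Z$ of roots of $\varphi$. Hence $W$ is a sum of kernels of binomials, and so it is spanned by sequences with values $\pm1$.

Let $s,s',s''\in W$ have values $\pm1$. Then $(s+s')/2$ and $(s+s'')/2$ are compatible ternary elements of $\Lambda$, and their common part is $(s+s'+s''+ss's'')/4$. So the pointwise product $ss's''$ lies in $W$. By trilinearity, $W$ is closed under products of three elements, and therefore so is $Z$. Since also $Z=Z^{-1}$, the set $\zeta^{-1}Z$ is closed under multiplication for each $\zeta\in Z$. It is thus the group of $j$th roots of unity for some $j$. Then $\varphi=\tau^j-\zeta^j$, and $\zeta^j=\pm1$ because it is an integer.
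\end{proof}

To use the pair $\alpha,\beta$ we must feed one Boolean variable into several phases of the same track. We organize this as follows. A \textit{$\Lambda$-system} has finitely many Boolean variables, each with a phase in $\Z/N$, and finitely many constraints of the form
\[
(c_t+\xi_t)_{t\in\Z/N}\in\Lambda,
\]
where $c_t\in\{-1,0\}$ and $\xi_t$ is either a variable of phase $t$ or the constant $0$. A \textit{switch} is a $\Lambda$-system with exactly two solutions, labeled by a \textit{state} $\theta\in\{0,1\}$. Each of its variables is constant, or equals $\theta$, or equals $1-\theta$.

\begin{lemma}\label{lem:switch}
If $\varphi$ is not a binomial $\tau^j\pm1$, then the pair in Lemma~\ref{lem:median} can be chosen so that some switch has, in every phase where $\alpha$ or $\beta$ is nonzero, both a variable equal to $\theta$ and a variable equal to $1-\theta$.
\end{lemma}

\begin{proof}
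The \textit{output set} of a switch is the subset of the group $\Gamma=\Z/N\times\{\pm1\}$ that contains $(t,1)$ if a variable of phase $t$ equals $\theta$, and $(t,-1)$ if one equals $1-\theta$. We use three constructions.
\begin{itemize}
\item An atom $e$ gives a switch with one constraint and output set $\{(t,e(t)):e(t)\ne0\}$. Take $c_t=\min(0,e(t))$, and one variable for each phase with $e(t)\ne0$.
\item Shifting all phases, or exchanging the two labels, translates the output set. Every element of $\Gamma$ arises as such a translation.
\item If two switches have a common output, take disjoint copies and identify two variables that witness it. The result is a switch whose output set is the union of the two.
\end{itemize}
Let $O$ be an output set of maximum size. By the last two constructions, an output set that meets a translate of $O$ is contained in that translate. In particular, the translates of $O$ partition $\Gamma$.

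For a ternary $s\in\Lambda$ and a translate $Q$ of $O$, let $s_Q(t)=s(t)$ if $(t,s(t))\in Q$, and $s_Q(t)=0$ otherwise. Write $s$ as a sum of atoms with disjoint supports. The output set of each atom lies in a single translate, so $s_Q$ is the sum of some of these atoms. Hence $s_Q\in\Lambda$.

Take $\alpha$ and $\beta$ from Lemma~\ref{lem:median}. Since $\alpha\wedge\beta=\sum_Q\alpha_Q\wedge\beta_Q$, one summand is not in $\Lambda$. We may therefore assume that $\alpha=\alpha_Q$ and $\beta=\beta_Q$ for a single $Q$. Put $\gamma=\alpha\wedge\beta$. The sequence $\alpha-\beta=(\alpha-\gamma)-(\beta-\gamma)$ is ternary and lies in $\Lambda$. If $Q$ were disjoint from its translate $Q^-=\{(t,-\epsilon):(t,\epsilon)\in Q\}$, then we would have $\alpha-\gamma=(\alpha-\beta)_Q\in\Lambda$, contrary to $\gamma\notin\Lambda$. So $Q=Q^-$, and a switch with output set $Q$ has the required variables.
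\end{proof}

A \textit{one-in-three system} is a nonempty list of equations $\theta_1+\theta_2+\theta_3=1$ in Boolean variables, where a variable may be repeated within an equation.

\begin{proposition}\label{prop:reduction}
Let $f$ be wild. From a one-in-three system one can construct in polynomial time a pair $(A,B)$ and a polynomial-time bijection from the Boolean solutions of the system to the $K$-solutions of $(A,B)$. If the system has a real solution with values in $[0,1]$, then $(A,B)$ has a real solution with entries in $[0,K]$.
\end{proposition}

\begin{proof}
\textit{Case 1: $d=2$.} We may assume that $\varphi_1$ is not a binomial. Take $\alpha$, $\beta$ and the switch from Lemma~\ref{lem:switch} for $\Lambda_1$, and put $\gamma=\alpha\wedge\beta$. We first build a $\Lambda_1$-system. Take one copy of the switch for each variable of the one-in-three system, and identify that variable with the state of the switch. For each equation $\theta_1+\theta_2+\theta_3=1$, add the constraint
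\begin{equation}\label{eq:clause}
\theta_2\alpha+\theta_3\beta+(1-\theta_1-\theta_2-\theta_3)\gamma\in\Lambda_1.
\end{equation}
Each coordinate of this sequence is one of $\pm(1-\theta_1)$, $\pm\theta_2$, $\pm\theta_3$ and $0$. Since $-\xi=-1+(1-\xi)$, the switches contain the variables needed to write it in the form $c_t+\xi_t$. The polynomial $\varphi_1$ annihilates $\alpha$ and $\beta$ but not $\gamma$, so \eqref{eq:clause} holds exactly when $\theta_1+\theta_2+\theta_3=1$. The solutions of the two systems therefore correspond bijectively.

Now let $J$ be a large constant multiple of $N$. Represent the $i$th constraint of the $\Lambda_1$-system by the track in direction $v_1$ with base point $iJv_2$. Its box at phase $t$ is $[c_t,c_t+1]$ if $\xi_t$ is a variable, and $\{c_t\}$ otherwise. Represent the $j$th variable $\xi$, of phase $t\in\{0,\dots,N-1\}$, by the track in direction $v_2$ with base point $(jJ+t)v_1$. This track carries $\xi e$, where $e$ is an atom of $\Lambda_2$ with $e(0)=-1$. The family is separated if $J$ is large.

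These two tracks cross at $(jJ+t)v_1+iJv_2$, which has phase $t$ on the first and phase $0$ on the second. If the variable occurs in the constraint, impose $S(z)=c_t$ there. This makes the constraint track carry exactly the sequence $(c_t+\xi_t)_t$, and Lemma~\ref{lem:encode} gives the bijection. For real states in $[0,1]$, use the same affine formulas. The constraints within a switch become convex combinations of elements of $\Lambda_1$, and $\varphi_1$ annihilates the sequence in \eqref{eq:clause} when the equation holds. So we obtain a feasible real tuple.

\smallskip
\textit{Case 2: $d\ge3$.} For each variable $\theta$ take a line $\ell_\theta$ in direction $v_1$. For each equation take three concurrent lines $\ell_1,\ell_2,\ell_3$ in directions $v_1,v_2,v_3$, and two further lines $\ell_2',\ell_3'$ in directions $v_2,v_3$. We need all lines to be distinct, with no other triple crossings.

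To arrange this, choose nonzero integer linear forms $L_k$ with $L_k(v_k)=0$ and $L_1+L_2+L_3=0$. Three lines $L_k=a_k$ are concurrent exactly when $a_1+a_2+a_3=0$. Add the single lines and the concurrent triples one at a time. It suffices that each new offset avoid the earlier offsets and the negatives of their pairwise sums, so integer offsets of polynomial size can be chosen greedily. The crossing points have a common denominator that depends only on the $L_k$. After dilating by a constant, they all lie in $N\Z^2$ and the lines give a separated family of tracks. Take crossing points as base points. Since each $v_k$ is primitive, every crossing has phase $0$ on each of its tracks.

Let each track carry a Boolean multiple of an atom with $e(0)=1$, and call the multiplier its value. The value of $\ell_\theta$ represents $\theta$. For the equation $\theta_1+\theta_2+\theta_3=1$, impose $S(z)=1$ at the five points
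\[
\ell_{\theta_2}\cap\ell_2,\qquad \ell_{\theta_3}\cap\ell_3,\qquad \ell_{\theta_1}\cap\ell_2',\qquad \ell_2'\cap\ell_3',\qquad \ell_3'\cap\ell_1.
\]
This determines the values of the five lines, and $\ell_k$ has value $1-\theta_k$. Impose $S(z)=2$ at the triple crossing, which says that $\theta_1+\theta_2+\theta_3=1$. The same formulas apply to real values in $[0,1]$, and Lemma~\ref{lem:encode} finishes the proof.
\end{proof}

\begin{proof}[Proof of the remaining entries of Theorem~\ref{thm:main}]
The three problems clearly lie in NP, coNP and \#P. It is well known that one-in-three systems simulate Boolean circuits with a bijection between solutions, and we recall one way to do it. The equation $\omega+\omega+\omega'=1$ forces $\omega=0$ and $\omega'=1$. Then $\theta+\bar\theta+\omega=1$ defines the negation $\bar\theta$, and $\theta+\omega+\omega=1$ forces $\theta=1$. For each $\theta_1,\theta_2$, the equations
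\[
\mu+\nu_1+\bar\theta_1=1,\qquad \mu+\nu_2+\bar\theta_2=1,\qquad \nu_1+\nu_2+\nu_3=1
\]
have a unique solution, and in it $\mu=\theta_1\theta_2$.

For wild $f$, Proposition~\ref{prop:reduction} now shows that consistency is NP-hard and counting is \#P-hard. Given a circuit $F(\theta)$, consider the circuit that accepts $(\theta_0,\theta)$ if all its inputs are $0$, or if $\theta_0=1$ and $F$ accepts $\theta$. It has a known satisfying assignment, which is the only one exactly when $F$ is unsatisfiable. So uniqueness is coNP-hard.

It remains to treat counting for tame filters with $d=2$. Counting the independent sets of a bipartite graph is \#P-complete \cite{PB}. Represent the vertices of the two sides by the tracks $iJv_2+\Z v_1$ and $jJv_1+\Z v_2$, with $J$ as above, each carrying a Boolean multiple of an atom with $e(0)=1$. Impose $1-K\le S(z)\le1$ at the crossings that correspond to edges. By Lemma~\ref{lem:encode}, the $K$-solutions are in bijection with the independent sets.
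\end{proof}

The same construction, applied to a single equation, settles the question over groups. The first step below is a standard argument from the theory of regular matroids \cite{tutte}.

\begin{proof}[Proof of Theorem~\ref{thm:groups}\textup{(b)}]
A set is determining over $\Z$ exactly when a certain integer matrix has full column rank, and it is then determining over $\Z/p$ for all large $p$. So suppose for a contradiction that every set that is determining over $\Z$ is determining over every $\Z/p$.

Let $D$ be a nonzero integer matrix in the kernel of $f$ whose support is minimal and whose entries have no common factor. Suppose that a prime $p$ divides a nonzero entry $D(z)$. Then $(\Omega\setminus\supp D)\cup\{z\}$ is determining over $\Z$ by minimality, but not over $\Z/p$. So all entries of $D$ lie in $\{-1,0,1\}$. Matrices of minimal support span the rational kernel of $f$.

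Let $\Omega$ be a large square. Applying Proposition~\ref{prop:core} with $K=2$ to the matrices $D+\mathbf 1$ shows that $rD$ takes at most $C$ values. Hence $r(\ker f)$ has dimension at most $C$. Since $r$ is surjective, $r(\ker f)$ is the kernel of $q$ on $\Omega_r$, which has dimension at least $|\Omega_r|-|\Omega_f|$. This is unbounded as the square grows, unless $q=cT^w$ for an integer $c$. If a prime $p$ divided $c$, the complement of one central position would be determining over $\Z$ but not over $\Z/p$. Thus $f=\pm T^wr$, and the hypotheses on $f$ imply that $f$ is wild.

Apply Proposition~\ref{prop:reduction} with $K=2$ to the equation $\theta+\theta+\theta=1$. It has the real solution $1/3$ and no Boolean solution. So the real solutions of $(A,B)$ with entries in $[0,2]$ form a nonempty rational polytope without integer points. Let $X$ be a vertex, and let $P$ be the set of positions where $X$ is an integer. This set is determining over $\Z$, since a nonzero kernel element $D$ vanishing on $P$ would put both $X\pm\epsilon D$ in the polytope for small $\epsilon>0$. Let $h>1$ be the least common denominator of the entries of $X$, and let $p$ be a prime dividing $h$. Modulo $p$, the matrix $hX$ is nonzero, vanishes on $P$, and satisfies $f(hX)=hB\equiv0$. So $P$ is not determining over $\Z/p$, a contradiction.
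\end{proof}

\begin{example}
The Sobel and Prewitt edge detectors are, up to a shift,
\[
(x^2-1)(1+2y+y^2)\qquad\text{and}\qquad(x^2-1)(1+y+y^2).
\]
The first has core $(x^2-1)(y+1)$ and is tame. The second is its own core and is wild. For $\varphi=1+\tau+\tau^2$, the lattice $\Lambda$ consists of the sequences of period $3$ whose sum over a period is zero. Lemma~\ref{lem:median} is witnessed by $\alpha=(1,-1,0)$ and $\beta=(1,0,-1)$, with common part $(1,0,0)$. The sequence in \eqref{eq:clause} is then $(1-\theta_1,-\theta_2,-\theta_3)$.\hfill$\lozenge$
\end{example}

We end with some comments on the scope of the results. Bounding the entries can remove difficulties as well as create them. For $j\ge2$, the Gaussian filter $\sigma^j$ has no uniqueness criterion that is valid over all groups, yet on images it reduces to the collapsing sum. The reduction uses that $f$ and $K$ are fixed, and we make no claim of polynomial time when they are part of the input. Two cases are left open. Theorem~\ref{thm:groups} does not treat filters supported on a line. For binary matrices, we do not know whether consistency is polynomial for every filter. The only candidates for hardness are the wild filters whose core involves a direction not parallel to an axis.

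\end{document}
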